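# Optimal Competitive Ratios for Personalized Assortments with Finite Inventories

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by products that are stocked in small quantities, we study real-time assortment optimization with arbitrary arrivals, substitutable choice models, and at least $c$ units of each product. Against the standard linear programming benchmark, we prove that the best competitive ratio of any algorithm, deterministic or randomized, is exactly $1-(1+1/c)^{-c}$ for every $c\ge1$. The upper bound holds even for random utility customers. If customers may buy several products, it also holds against the clairvoyant policy. If they buy at most one, the best ratio against that policy is $1-1/e-\Theta(1/c)$. We also characterize the best ratio against the linear program when each product has a finite menu of prices. For two prices and arbitrary inventories it is $(\sqrt5-1)/4\approx0.309$, where the previous guarantee was $1/4$.

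## 1 Introduction

Many products sold through personalized recommendations are scarce. A hotel may have three suites, a clothing retailer two jackets in each size, and a resale platform one copy of everything it lists. Golrezaei, Nazerzadeh and Rusmevichientong (2014) showed how a firm can personalize its assortments without a forecast. Their Inventory-Balancing algorithms discount each product as its stock falls. With an exponential discount, they earn a $1-1/e$ fraction of a linear programming (LP) benchmark as the smallest inventory $c$ tends to infinity, which is optimal in that limit. Ma and Simchi-Levi (2020) improved the guarantee for finite $c$ to
$$\frac{1-1/e}{(1+c)(1-e^{-1/c})},$$
and left the tight non-asymptotic ratio open.

This leads to our question: how much revenue can a firm guarantee with $c$ units of each product, and does randomization help? In online matching, randomization removes the cost of small capacities entirely, so one might hope for $1-1/e$ at every $c$.

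As our main contribution, **we show that, for substitutable choice models and the LP benchmark, the optimal ratio is exactly**
$$\Gamma_c=1-\Big(\frac{c}{c+1}\Big)^{c}.$$
A deterministic index policy attains it (Theorem 1), and no randomized algorithm does better (Theorem 2).

| Smallest inventory $c$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Golrezaei et al. (2014), exponential penalty | 0.50 | 0.52 | 0.57 | 0.60 | 0.61 |
| Ma and Simchi-Levi (2020) | 0.500 | 0.536 | 0.581 | 0.604 | 0.617 |
| Optimal ratio $\Gamma_c$ | 0.500 | 0.556 | 0.598 | 0.614 | 0.623 |

Table 1: Guarantees against the LP benchmark.

The analysis has three further consequences.

**Standard choice models:** the bound $\Gamma_c$ is already tight for random utility customers, with unequal revenues and no constraint on the assortment. In particular, with unit inventories, no algorithm improves on the myopic guarantee of $1/2$ against the LP.

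**The clairvoyant benchmark:** the loss from finite inventory is not an artifact of the LP. When customers may buy several products, $\Gamma_c$ is also optimal against the best policy that knows the arrival sequence. When they buy at most one, the optimal ratio against that policy is below $1-1/e$ for every $c$, by an amount of order $1/c$ (Theorem 3).

**Multiple prices:** for every finite price menu and every inventory level, the optimal ratio against the LP is the value of a single-product problem (Theorem 4). For menus of $m$ prices and arbitrary inventories we find it in closed form (Corollary 1). It is asymptotic to $1/m$, twice the previous guarantee of $1/(2m)$.

### 1.1 Literature Review

The closest work is that of Golrezaei et al. (2014) and Ma and Simchi-Levi (2020), whose guarantees are the best we know for this model at finite inventory. Feng et al. (2025) carry the former guarantee over to inventory shocks.

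The constant $\Gamma_c$ comes from online $b$-matching. Kalyanasundaram and Pruhs (2000) showed that it is optimal there among deterministic algorithms. Buchbinder et al. (2007) and Albers and Schubert (2021) gave primal-dual analyses with geometric dual updates, and our proof of Theorem 1 is a direct adaptation of that argument. For $b$-matching, however, randomized algorithms achieve $1-1/e$ at every capacity (Karp et al., 1990; Albers and Schubert, 2021). Our main new step is to show that this advantage disappears for assortments.

When only one product may be offered, the problem is online matching with stochastic rewards (Mehta and Panigrahi, 2012). Upper bounds for that problem give $0.594$ against the LP at $c=1$; see Udwani (2026) for an account. For general $c$, the best upper bound we know for randomized algorithms is $1-1/e$. Against an adaptive offline policy, Goyal and Udwani (2023) obtain $0.596$ for vanishing probabilities. Udwani (2026) obtains $0.531$ for arbitrary probabilities, and $0.591$ if revenues are equal. These guarantees do not cover general assortments.

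Our constructions borrow several ideas. Random elimination in rounds underlies the hard instances of Karp et al. (1990) and Mehta et al. (2007). Kapralov et al. (2013) use it to prove a bound of $1/2$ for online submodular welfare under a complexity assumption. Mehta and Panigrahi (2012) prove a bound of $1/2$ for non-adaptive algorithms. We pool products into large baskets, so that adaptivity no longer helps. Encoding conflicts in preference lists through geometric revenue levels is due to Aouad et al. (2018). Our multi-price algorithm follows a non-adaptive guide, as in Goyal et al. (2025), and uses the probability matching of that paper and of Feng et al. (2024).

**Organization:** Section 2 gives the model, and Section 3 the algorithm and its optimality. Section 4 treats the clairvoyant benchmark and Section 5 multiple prices. The theorems are proved in Section 6, and Section 7 concludes.

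## 2 Preliminaries and Problem Formulation

A firm sells $n$ products. Product $i$ has revenue $r_i>0$ and $c_i\ge1$ units, and $c_{\min}=\min_ic_i$. Customers of types $z_1,\dots,z_T$ arrive in turn. The sequence is fixed in advance but unknown to the firm. On seeing $z_t$, the firm offers a set $S$ of in-stock products from a feasible family $\mathcal S$. The customer buys one unit of product $i$ with probability $\phi_i^{z_t}(S)$, which is zero for $i\notin S$. Given her type and the offer, her choice is independent of the past.

As in Golrezaei et al. (2014), a customer may buy several products. She is *single-purchase* if she never buys more than one. A *random utility* customer draws a ranking of the products and the no-purchase option, and takes the best option offered. Such customers are single-purchase and satisfy the inequality in the following assumption, which we impose throughout.

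**Assumption 1 (Substitutability).** *The family $\mathcal S$ is closed under subsets, and $\phi_i^z(S')\ge\phi_i^z(S)$ whenever $i\in S'\subseteq S\in\mathcal S$.*

The LP benchmark chooses a probability distribution $y^t$ on $\mathcal S$ for each customer:
$$\mathsf{Primal}=\max_y\ \sum_ir_ix_i(y)\quad\text{subject to}\quad x_i(y):=\sum_{t}\sum_{S}\phi_i^{z_t}(S)\,y^t(S)\le c_i\quad\text{for all } i.$$
The clairvoyant benchmark $\mathsf{OPT}$ is the best expected revenue of a policy that knows the types in advance but sees choices only as they occur. We have $\mathsf{OPT}\le\mathsf{Primal}$ (Golrezaei et al., 2014, Lemma 1).

**Definition 1 (Optimal Ratio).** *An online algorithm is $\alpha$-competitive against a benchmark if its expected revenue $\mathsf{Rev}$ is at least $\alpha$ times the benchmark on every sequence. The optimal ratio of a class of instances is the supremum of the $\alpha$ that randomized algorithms can achieve for every set of products in the class.*

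We place no limit on $n$ or on computation.

## 3 The Geometric Inventory-Balancing Algorithm

Let $I_i^t$ be the inventory of product $i$ after period $t$, and define
$$\psi_c(j)=1-\Big(\frac c{c+1}\Big)^j,\qquad j=0,\dots,c.$$
Then $\psi_c$ is increasing, $\psi_c(0)=0$ and $\psi_c(c)=\Gamma_c$.

> **GEOMETRIC INVENTORY-BALANCING**
>
> In period $t$, offer a feasible set $S$ of in-stock products that maximizes
> $$\sum_{i\in S}r_i\,\psi_{c_i}(I_i^{t-1})\,\phi_i^{z_t}(S).$$

The algorithm solves one static assortment problem per customer.

**Theorem 1 (Competitive Ratio).** *Under Assumption 1, for every sequence and every feasible solution $y$ of the LP, Geometric Inventory-Balancing satisfies*
$$\mathsf{Rev}\ \ge\ \sum_i\Gamma_{c_i}\,r_i\,x_i(y).$$
*In particular, it is $\Gamma_{c_{\min}}$-competitive against $\mathsf{Primal}$ and $\mathsf{OPT}$.*

A scarce product therefore lowers the guarantee only on its own share of the benchmark. For large $c$ we have $\Gamma_c=1-1/e-1/(2ec)+O(c^{-2})$. The loss is about $0.184/c$, compared with $0.316/c$ in Ma and Simchi-Levi (2020).

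### 3.1 The Matching Upper Bound

**Theorem 2 (Optimality at Every Inventory Level).** *Fix $c\ge1$. Suppose that every product has $c$ units, every assortment is feasible, and Assumption 1 holds. The optimal ratio is exactly $\Gamma_c$ in each of the following classes:*

*(a) single-purchase customers and equal revenues, against $\mathsf{Primal}$;*

*(b) random utility customers and arbitrary revenues, against $\mathsf{Primal}$;*

*(c) deterministic customers who may buy several products, and equal revenues, against $\mathsf{OPT}$.*

In the proof, given in Section 6.2, each customer in effect makes the firm choose one of many large baskets of products. The baskets are redrawn in every round, so they all look alike whatever the firm has done before. The benchmark uses the one basket that is about to lose all its demand. The function $\psi_c$ that drives the algorithm also serves as a potential that limits every other algorithm.

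## 4 Single Purchases and the Clairvoyant Benchmark

Theorem 2 leaves one case open: single-purchase customers, compared with $\mathsf{OPT}$. Here the benchmark also suffers from random choices. We show that the loss is still of order $1/c$.

Let $P_\lambda$ be a Poisson variable with mean $\lambda$, and define
$$\omega(\lambda)=\max_k\Pr\{P_\lambda=k\},\qquad a_c=\frac{\omega(c/4)-\omega(c)}4 .$$

**Theorem 3 (Finite Inventory Always Has a Cost).** *Fix $c\ge1$. For single-purchase customers satisfying Assumption 1, equal revenues, and $c$ units of each product, the optimal ratio against $\mathsf{OPT}$ lies between $\Gamma_c$ and*
$$1-\frac1e-\frac{e^{-a_c}-1+a_c}{e}.$$
*The last fraction is positive for every $c$ and asymptotic to $1/(64\pi e\,c)$. Hence the optimal ratio is $1-1/e-\Theta(1/c)$.*

## 5 Extensions

### 5.1 Incorporating Multiple Prices

Following Ma and Simchi-Levi (2020), let product $i$ have a known finite menu $\mathcal P_i$ of positive prices. An assortment is now a set of product-price pairs $(i,r)$, with at most one price per product. Assumption 1 applies to these pairs, whose purchase probabilities are $\phi^z_{ir}(S)$. In $\mathsf{Primal}$, each sale earns its price, and the inventory constraint of a product counts its sales at all prices.

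Consider the following problem for one product with menu $\mathcal P$ and $c$ units. Fix an integer $M\ge\max\{c,2\}$, and put $\beta=1-1/M$ and $p=c/M$. A *scenario* $\pi$ is a finite probability space with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_R$, for some $R$, and $\mathcal F_s$-measurable prices $\rho_s\in\mathcal P\cup\{0\}$.

The seller knows $\pi$. In period $s$ she observes $\mathcal F_s$, and a buyer appears independently with probability $p$. Selling to that buyer earns $\beta^{s-1}\rho_s$. Let $V_\pi(j)$ be her optimal expected revenue from $j$ units, and define
$$D_\pi=p\sum_s\beta^{s-1}\,\mathbb E[\rho_s],\qquad\gamma_M(\mathcal P,c)=\inf_{\pi:\,D_\pi>0}\frac{V_\pi(c)}{D_\pi}.$$

**Theorem 4 (Optimal Ratio with Multiple Prices).** *Under Assumption 1, the following hold against $\mathsf{Primal}$.*

*(i) For every $M\ge\max\{2,c_1,\dots,c_n\}$, there is a randomized online algorithm that is $(1-1/M)\min_i\gamma_M(\mathcal P_i,c_i)$-competitive.*

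*(ii) If all products have menu $\mathcal P$ and $c$ units, the optimal ratio is at most $\gamma_M(\mathcal P,c)$ for every $M\ge\max\{c,2\}$, even with single-purchase customers.*

*Hence $\gamma(\mathcal P,c)=\lim_{M\to\infty}\gamma_M(\mathcal P,c)$ exists and is the optimal ratio of the class in (ii).*

The algorithm in (i) derives each product's bid price from a probability distribution over its inventory. We make no claim about its running time.

### 5.2 Menus of a Given Size

Let $\sigma_0=0$ and $\sigma_m=1+\sqrt{1+\sigma_{m-1}^2}$.

**Corollary 1.** *Under Assumption 1, with at most $m$ prices per product and arbitrary inventories, the optimal ratio against $\mathsf{Primal}$ is $1/\sigma_m$.*

For $m=2$ and $m=3$ this is about $0.309$ and $0.228$. The guarantee of Ma and Simchi-Levi (2020) for the same class is $1/(2m)$, that is, $0.250$ and about $0.167$. In general $\sigma_m=m+O(\log m)$. The proof is in Appendix A.

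## 6 Analysis

### 6.1 Proof of Theorem 1

Direct substitution gives
$$1=\psi_c(j)+c\,\big(\psi_c(j)-\psi_c(j-1)\big),\qquad 1\le j\le c.\tag{1}$$
Let $\lambda^t$ be the maximum attained by the algorithm in period $t$, and let $\theta_i=r_i\big(\Gamma_{c_i}-\psi_{c_i}(I_i^T)\big)\ge0$. Split the revenue of each sale according to (1), with $j$ the inventory before the sale. The first parts have expected sum $\mathbb E\sum_t\lambda^t$, and the second parts telescope. Thus
$$\mathsf{Rev}=\mathbb E\Big[\sum_t\lambda^t+\sum_ic_i\theta_i\Big].$$

Take any $S\in\mathcal S$. Its out-of-stock products have index zero, so by Assumption 1 deleting them does not lower its discounted revenue. Since $I_i^{t-1}\ge I_i^T$,
$$\lambda^t\ge\sum_ir_i\psi_{c_i}(I_i^T)\,\phi_i^{z_t}(S)=\sum_i(\Gamma_{c_i}r_i-\theta_i)\,\phi_i^{z_t}(S).$$
Multiply by $y^t(S)$, sum over $S$ and $t$, and use $x_i(y)\le c_i$. On every sample path,
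$$\sum_t\lambda^t+\sum_ic_i\theta_i\ge\sum_i\Gamma_{c_i}r_ix_i(y).$$
The last statement of the theorem follows because $\Gamma_c$ increases with $c$. ∎

### 6.2 Proof of Theorem 2

By Theorem 1, only the upper bounds remain.

#### 6.2.1 The Elimination Process

Fix integers $M\ge2$ and $R$, and let $\beta=1-1/M$. Let $U_1$ be the set of all products. Round $s=1,\dots,R$ has three steps.

1. The *survivors* $U_s$ are split uniformly at random into baskets $B_1,\dots,B_M$ of equal size $N_s=|U_s|/M$.
2. Customers arrive. Their types depend on the baskets, and they buy only survivors.
3. A uniformly random basket $B_s^*$ is eliminated, leaving $U_{s+1}=U_s\setminus B_s^*$.

These draws do not depend on the algorithm or on purchases, so the sequence can be generated in advance. We let $n\to\infty$ through values for which all sizes are integers. Constants in $O(\cdot)$ do not depend on $n$ or on the algorithm. Write $w(B)=\sum_{i\in B}w_i$.

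**Lemma 1.** *If weights $w_i\in[0,1]$ are fixed before the split, then $\mathbb E\max_bw(B_b)\le w(U_s)/M+\sqrt{|U_s|}$.*

The proof is in Appendix A. In part (b) the products form a fixed number of levels, and each level is split separately. There we rescale the weights and apply Lemma 1 to each level.

Let $W_s=\sum_{i\in U_s}r_i=\beta^{s-1}W_1$. In each construction we will find $\delta\ge0$ such that, for all weights $0\le w_i\le r_i$,
$$\sum_{t\text{ in round }s}\ \max_S\sum_i\phi_i^{z_t}(S)\,w_i\ \le\ c\max_bw(B_b)+\frac{\delta cW_s}M.\tag{2}$$
We claim that every algorithm then satisfies, in expectation over the sequence,
$$\mathsf{Rev}\le cW_1\Big(\frac{\Gamma_c}\beta+\delta\Big)+O(\sqrt n).\tag{3}$$

Let $\Phi_s$ and $\Phi_s'$ be the values of $c\sum_{i\in U_s}r_i\psi_c(I_i)$ before and after the customers of round $s$. Let $Y_s$ be the revenue of that round. By (1), a sale of product $i$ raises revenue plus potential by exactly $r_i\psi_c(I_i)$. This is at most its value $w_i$ at the start of the round. Since $c\,w(U_s)=\Phi_s$, inequality (2) and Lemma 1 give
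$$\mathbb E[Y_s+\Phi_s']\le\Big(1+\frac1M\Big)\mathbb E\Phi_s+\frac{\delta cW_s}M+O(\sqrt n).$$
The eliminated basket is independent of these sales, so $\mathbb E\Phi_{s+1}=\beta\,\mathbb E\Phi_s'$. As $\beta(1+1/M)\le1$,
$$\mathbb E Y_s\le\frac{\mathbb E\Phi_s-\mathbb E\Phi_{s+1}}\beta+\frac{\delta cW_s}M+O(\sqrt n).$$
Summing over $s$ proves (3), because $\Phi_1=c\Gamma_cW_1$ and $\sum_sW_s/M\le W_1$.

In each construction we will also have $W_1\ge n$, and the benchmark will be at least $\eta\,cW_1(1-\beta^R)$ on every sequence. Moreover, $\delta\to0$ and $\eta\to1$ as $M\to\infty$. Letting $n$, then $R$, then $M$ tend to infinity in (3) therefore bounds the optimal ratio by $\Gamma_c$.

#### 6.2.2 Parts (a) and (c)

Let all revenues be 1. The *first basket* of an assortment $S$ is the basket of smallest index that meets $S$.

For (c), each round has $c$ customers. Each of them buys all the offered products in the first basket.

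For (a), round $s$ has $cN_s$ customers. Each draws one of the $N_s$ members of the first basket uniformly, and buys it if it is offered.

If $i\in S'\subseteq S$ and $i$ lies in the first basket of $S$, then it lies in the first basket of $S'$. So Assumption 1 holds. In both cases (2) holds with $\delta=0$.

Now offer $B_s^*$ throughout round $s$. This sells $c$ units of each of its products, surely in (c) and in expectation in (a). The sets $B_s^*$ are disjoint, so this is a feasible clairvoyant policy in (c) and a feasible LP solution in (a). Its value is $cW_1(1-\beta^R)$, so $\eta=1$.

#### 6.2.3 Part (b)

Let $L=M^2$. Level $l=1,\dots,L$ contains $n_1/L^{l-1}$ products of revenue $L^{l-1}$. Basket $b$ is the union of the $b$-th parts of all levels. Each level of $U_s$ thus has total revenue $W_s/L$.

Round $s$ has $c|U_s|$ customers. Each draws a *target* uniformly from $U_s$, and ranks her options as follows:

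1. the survivors that lie both in a lower level and in a different basket than the target, in uniformly random order;
2. the target;
3. no purchase;
4. all other products.

This is a random utility model. Call a purchase *direct* if it is the target, and *diverted* otherwise.

To verify (2), fix $S$. A diverted purchase has revenue at most $1/L$ times that of the target. So diverted purchases contribute expected weight at most $W_s/(L|U_s|)$ per customer.

Call a pair $(l,b)$ *live* if $S$ contains a level-$l$ product of basket $b$, and no survivor of a lower level in another basket. Direct purchases occur only in live pairs. Two live pairs cannot differ in both coordinates, since the one with the lower level would block the other. It follows that the live pairs all share one level or all share one basket. So direct purchases contribute at most $(\max_bw(B_b)+W_s/L)/|U_s|$ per customer. This gives (2) with $\delta=2M/L=2/M$.

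For the benchmark, suppose that $B_s^*$ is offered. A customer whose target is in $B_s^*$ buys it. Any other customer buys a uniformly random product of $B_s^*$ from the levels below her target, if there are any.

Let $u$ be the number of level-1 survivors. There are at most $u/(L-1)$ targets above level 1, and $B_s^*$ has $u/M$ products in level 1. So each product of $B_s^*$ is bought with probability between $1/|U_s|$ and $1/(\eta|U_s|)$, where
$$\eta=\Big(1+\frac M{L-1}\Big)^{-1}.$$
Offer $B_s^*$ with probability $\eta$, and nothing otherwise. This is feasible for the LP and earns at least $\eta\,cW_s/M$ in round $s$, as required. ∎

### 6.3 Proof of Theorem 3

The lower bound is Theorem 1. For the upper bound, use the elimination process with unit revenues, $M\ge c$ divisible by 4, and $R\ge M$. Put $p=c/M$ and
$$g(\ell)=\Pr\{P_\ell<c\},\qquad f(\ell)=\mathbb E\min\{P_\ell,c\}=\int_0^\ell g,\qquad h=g\circ f^{-1}.$$
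The function $h$ is continuous and positive on $[0,c)$. A telescoping sum gives $\mathbb E(\lambda-P_\lambda)^+=\lambda\,\omega(\lambda)$. In particular, $\kappa:=c-f(c)=c\,\omega(c)$.

Fix $0<\varepsilon<\kappa$; note that $\kappa<1$ need not hold, so we also require $\varepsilon<1$. A round with basket size $N$ has customers $k=1,\dots,\lfloor(c-\varepsilon)N\rfloor$. Let $K_k=(1-\varepsilon)N\,h(k/N)$. If $S'$ is the offered part of the first basket, customer $k$ buys each member of $S'$ with probability $1/\max\{|S'|,K_k\}$, and never buys more than one. Assumption 1 holds as before. Below, $o(1)$ refers to $n\to\infty$ and then $\varepsilon\to0$.

**The benchmark.** In round $s$, offer all in-stock products of $B_s^*$. As long as at least $K_k$ of them remain, customer $k$ buys a uniformly random one. Such sales form the jump chain of $N$ independent unit-rate Poisson processes, each stopped at its $c$-th point.

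At time $\ell$, these processes have made $Nf(\ell)+o(N)$ jumps, and $Ng(\ell)+o(N)$ of them are still running. This holds in probability by the law of large numbers, and uniformly in $\ell$ by monotonicity. Since $h$ is continuous and positive on $[0,c-\varepsilon]$, with probability tending to one every customer $k$ finds at least $K_k$ products in stock. Hence
$$\mathsf{OPT}\ge cn(1-\beta^R)(1-o(1)).$$

**One round of an online algorithm.** For weights $w_i\in[0,1]$, the expected weight bought by customer $k$ is at most $\min\{\max_bw(B_b)/K_k,\,1\}$. Use the first bound for $k\le f(c)N$ and the second for the other customers. Since $\int_0^{f(c)}dx/h(x)=c$, the expected weight sold in the round is at most
$$(c+o(1))\max_bw(B_b)+\kappa N+1.\tag{4}$$

Let $\mathcal U$ be the set of convex nondecreasing functions on $\mathbb R$ that vanish on $(-\infty,0]$ and have slope at most 1. The operator $Qu(x)=(1-p)u(x)+p\,u(x-1)$ maps $\mathcal U$ to itself. Let $\langle u\rangle_s$ be the expected average of $u(I_i)$ over $U_s$ at the end of round $s$, with $\langle u\rangle_0=u(c)$. The expected averages over $B_s^*$ and over $U_{s+1}$ have the same value.

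By convexity, a sale of product $i$ lowers $u(I_i)$ by at most $w_i=u(I_i)-u(I_i-1)$, evaluated at the start of the round. So (4) and Lemma 1 give
$$\langle u\rangle_s\ge\langle Qu\rangle_{s-1}-\kappa/M-o(1)\qquad(u\in\mathcal U).\tag{5}$$

**Leftover inventory.** Let $m_s=\langle x^+\rangle_s$. A round has at most $p|U_s|$ customers, so $m_s\ge m_{s-1}-p$. In particular $m_{3M/4}\ge c/4$. Apply (5) to the next $M/4$ rounds, and then use Jensen's inequality:
$$m_M\ \ge\ \mathbb E\big(c/4-\mathrm{Bin}(M/4,p)\big)^+-\kappa/4-o(1).$$
As $M\to\infty$, the right side tends to $(c/4)\,\omega(c/4)-\kappa/4=c\,a_c$.

Counting sales by the round in which the product is eliminated gives
$$\frac{\mathsf{Rev}}{cn}\le\frac1M\sum_{s=1}^R\beta^{s-1}\Big(1-\frac{m_s}c\Big)+\beta^R.$$
Use $m_s\ge c-sp$ for $s\le M$, and $m_s\ge(m_M-(s-M)p)^+$ afterwards. Letting $R\to\infty$ and then $M\to\infty$ bounds the optimal ratio by
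$$\int_0^1\tau e^{-\tau}d\tau+\int_1^\infty\big(1-(a_c+1-\tau)^+\big)e^{-\tau}d\tau=1-\frac1e-\frac{e^{-a_c}-1+a_c}e.$$

Finally, $P_c$ is the sum of $P_{c/4}$ and an independent unbounded variable. So $\omega(c)<\omega(c/4)$, and $a_c>0$. Stirling's formula gives $a_c\sim(32\pi c)^{-1/2}$, which yields the stated asymptotics. ∎

### 6.4 Proof of Theorem 4

#### 6.4.1 The Upper Bound

Fix a scenario $\pi$. Its dynamic program has $V_{R+1}=0$, $V_s(0)=0$ and, for $j\ge1$,
$$\bar V_s=\beta\,\mathbb E[V_{s+1}\mid\mathcal F_s],\qquad V_s(j)=\bar V_s(j)+p\big(\rho_s-\Delta\bar V_s(j)\big)^+.$$
Here $\Delta V(j)=V(j)-V(j-1)$, and $V_\pi(j)=\mathbb EV_1(j)$.

These functions are nondecreasing and concave in $j$, by backward induction. Indeed, $\Delta V_s(j)=a+p(\rho_s-a)^+-p(\rho_s-b)^+$, where $a=\Delta\bar V_s(j)$ and $b=\Delta\bar V_s(j-1)$, with $b=\infty$ for $j=1$. This expression is nondecreasing in $a$ and $b$, and is at least $a$ when $b\ge a$.

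Run $\pi$ independently of the elimination process, and reveal $\mathcal F_s$ to the algorithm in round $s$. Use the customers of Theorem 2(a), except that they ignore all pairs whose price is not $\rho_s$. Offering $B_s^*$ at price $\rho_s$ shows that $\mathbb E\,\mathsf{Primal}\ge\sum_scN_s\,\mathbb E\rho_s=nD_\pi$.

Let $\Phi_s=\sum_{i\in U_s}V_s(I_i)$ at the start of round $s$. During the round, a sale of product $i$ raises revenue plus $\sum_{i\in U_s}\bar V_s(I_i)$ by $\rho_s-\Delta\bar V_s(I_i)$. By concavity, this is at most $w_i=(\rho_s-\Delta\bar V_s(I_i))^+$, evaluated at the start of the round. Set $w_i=0$ if $I_i=0$.

By (2) and Lemma 1, the expected total increase is at most $p\,w(U_s)+O(\sqrt n)$. At the end of the round, $\sum_{i\in U_s}\bar V_s(I_i)$ has expectation $\mathbb E\Phi_{s+1}$. The recursion therefore gives $\mathbb E[Y_s+\Phi_{s+1}]\le\mathbb E\Phi_s+O(\sqrt n)$. Thus $\mathsf{Rev}\le nV_\pi(c)+O(\sqrt n)$, which proves (ii).

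#### 6.4.2 The Algorithm

Let $\gamma=\min_i\gamma_M(\mathcal P_i,c_i)$. Fix a product and drop its index. For a distribution $\nu$ on inventory levels $\{0,\dots,c\}$, define
$$A(\nu)=\sup_\pi\Big\{\gamma D_\pi-\sum_j\nu_jV_\pi(j)\Big\}.$$
The function $A$ is finite and convex. It is nonnegative, because all prices may be zero. It vanishes at the point mass on $c$, by the choice of $\gamma$.

A *flow of load $\ell$* is a vector $f$ with $0\le f_j\le\ell\nu_j$ for $j=1,\dots,c$. Let $|f|=\sum_jf_j$, and let $\nu^f$ be obtained from $\nu$ by moving mass $f_j$ from each level $j$ to $j-1$. Since $V_\pi$ is nondecreasing, $A(\nu^f)\ge A(\nu)$.

**Lemma 2.** *For every $\nu$, every $r\in\mathcal P$ and every $\ell\in[0,p]$, some flow of load $\ell$ satisfies*
$$r|f|\ \ge\ \beta\big(A(\nu^f)-A(\nu)\big)+\ell\,\big(\gamma r-A(\nu)/c\big).$$

**Lemma 3 (Probability Matching; Goyal et al., 2025; Feng et al., 2024).** *Let $S\in\mathcal S$, and let $0\le x_e\le\phi_e(S)$ for $e\in S$. Some random subset $S'$ of $\{e:x_e>0\}$ has $\mathbb E\,\phi_e(S')=x_e$ for all $e\in S$.*

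Both proofs are in Appendix A.

**The guide.** Keep a distribution $\nu_i$ for each product, initially the point mass on $c_i$. For customer $t$, perform steps $k=1,\dots,M$. In step $k$, choose $S_k\in\mathcal S$ to maximize
$$\sum_{(i,r)\in S}\big(\gamma r-A_i(\nu_i)/c_i\big)\,\phi^{z_t}_{ir}(S).$$
Then, for each $(i,r)\in S_k$, update $\nu_i$ by the flow of Lemma 2 with load $\phi_{ir}^{z_t}(S_k)/M\le c_i/M$. Credit the guide with revenue $r|f|$. The guide depends only on the types seen so far.

Let $\lambda^t\ge0$ be the average of the $M$ maxima, and let $\theta_i\ge0$ be the final value of $A_i(\nu_i)/c_i$. By Lemma 2, the guide earns at least $\beta(\sum_ic_i\theta_i+\sum_t\lambda^t)$. Since $A_i(\nu_i)$ never decreases,
$$\lambda^t\ge\sum_{(i,r)\in S}(\gamma r-\theta_i)\,\phi_{ir}^{z_t}(S)\qquad\text{for every }S\in\mathcal S.$$
As in Section 6.1, the guide earns at least $\beta\gamma\,\mathsf{Primal}$.

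**Matching the guide's revenue.** Fix a product. Just before customer $t$, let $\mu$ be the distribution of its actual inventory $I$, and let $\nu$ be the guide's distribution. We maintain the invariant
$$G(v):=\mathbb E_\mu(v-I)^+\ \le\ H(v):=\mathbb E_\nu(v-I)^+\qquad\text{for all integers }v\ge0.$$
Let $\ell_k$ be the product's load in step $k$, and write the size of its flow as $a_k\ell_k$, with $a_k=0$ if $\ell_k=0$. Then $\sum_k\ell_k\le1$. The guide's mass only moves down, so
$$a_k\le\nu(I>0)=1-H(1)\le1-G(1)=\mu(I>0).$$
We can therefore choose $q_k(j)\in[0,1]$ with $q_k(0)=0$ and $\sum_j\mu_jq_k(j)=a_k$, filling the highest levels first.

The algorithm draws $k$ uniformly. Using Lemma 3, it makes the purchase probability of each $(i,r)\in S_k$ equal to $\phi_{ir}^{z_t}(S_k)\,q_{ik}(I_i)$. It never offers an out-of-stock product, and its expected revenue equals the guide's. Given the history, the probability of selling product $i$ depends only on $I_i$, so $\mu$ can be updated online.

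It remains to check the invariant. A sale raises $(v-I)^+$ by one exactly when $I\le v$, and $\mu(I>v)=1-G(v+1)+G(v)$. Define
$$\Xi(x,x')=x+\sum_k\ell_k\,(a_k-1+x'-x)^+.$$
Because high levels are filled first, the new value of $G(v)$ is $\Xi(G(v),G(v+1))$. In step $k$, the guide's flow from levels above $v$ is at most $\ell_k\,\nu(I>v)$. So the new value of $H(v)$ is at least $\Xi(H(v),H(v+1))$. Since $\sum_k\ell_k\le1$, the function $\Xi$ is nondecreasing in both arguments, and the invariant is preserved. This proves (i).

Finally, the optimal ratio of the class in (ii) lies between $(1-1/M)\gamma_M$ and $\gamma_M$ for every admissible $M$. Hence $\gamma_M$ converges to it. ∎

## 7 Conclusion and Future Work

For substitutable choice models and the LP benchmark, we have determined the optimal competitive ratio at every inventory level, with one price or several. With one price, a deterministic index policy is optimal, and randomization adds nothing in the worst case.

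Two questions remain. For single-purchase customers and the clairvoyant benchmark, we have found the order of the loss but not its constant. Also, our hard instances use many products and rich choice models. They do not rule out better ratios for multinomial logit customers or for assortments of bounded size.

## A Proofs

**Proof of Lemma 1:** Each $w(B_b)$ is the sum of a sample drawn without replacement. It has mean $w(U_s)/M$ and variance at most $N_s$. The expected largest deviation is at most the square root of the sum of the variances, which is at most $\sqrt{MN_s}$. ∎

**Proof of Lemma 2:** First let $\ell=p$. For a scenario $\pi$, let $\pi'$ consist of one period at price $r$ followed by $\pi$. Then $D_{\pi'}=pr+\beta D_\pi$, and the dynamic program gives
$$\min_f\Big\{\gamma pr-r|f|+\beta\Big(\gamma D_\pi-\sum_j\nu^f_jV_\pi(j)\Big)\Big\}=\gamma D_{\pi'}-\sum_j\nu_jV_{\pi'}(j)\le A(\nu).$$
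The expression in braces is affine in $f$ and in the vector $(D_\pi,V_\pi)$. These vectors form a convex set, because we can pad two scenarios with zero prices, mix them, and reveal the choice in period 1. The flows form a compact convex set.

For a continuous function that is affine in each argument, the minimum over a compact convex set and the supremum over a convex set may be exchanged (Sion, 1958). So some $f$ satisfies
$$\gamma pr-r|f|+\beta A(\nu^f)\le A(\nu).$$
Since $1-\beta=p/c$, this is the claim for $\ell=p$. For smaller $\ell$, scale $f$ by $\ell/p$ and use the convexity of $A$. ∎

**Proof of Lemma 3:** Let $S'$ be the support of $x$. Give $S'$ probability $\alpha=\min_{e\in S'}x_e/\phi_e(S')$, subtract $\alpha\,\phi(S')$ from $x$, and repeat. The support shrinks each time.

Let $\alpha_0$ be the probability not yet assigned. The inequality $x_e\le\alpha_0\,\phi_e(S')$ holds initially by Assumption 1. It is preserved by each subtraction and, again by Assumption 1, by each shrinking of $S'$. So the probabilities sum to at most one. Assign the remainder to the empty set. ∎

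**Proof of Corollary 1:** Replace each product by $c_i$ copies with one unit each, and allow at most one copy in an assortment. This preserves Assumption 1 and the value of $\mathsf{Primal}$, and an algorithm for the copies can be run on the original instance. By Theorem 4, it suffices to show that the infimum of $\gamma(\mathcal P,1)$ over menus of at most $m$ prices is $1/\sigma_m$. Here $p=1/M=1-\beta$. We use the identity $\sigma_j^2-2\sigma_j=\sigma_{j-1}^2$.

*Lower bound.* Since $\sigma_m$ increases with $m$, we may take the prices to be $r_1<\dots<r_m$. Put $r_0=0$ and fix $0<\Gamma<1/\sigma_m$.

We define integers $0=k_0<k_1<\dots<k_m$ recursively. Put $s_j=\beta^{k_{j-1}}$ and
$$b_j(k)=\Gamma-\frac{\beta^k}{1+\beta}+\Big(\frac{s_j}{1+\beta}-\Gamma\Big)\frac{s_j}{\beta^k}.$$
Then $b_j(k_{j-1})=0$ and
$$\beta\,b_j(k+1)=b_j(k)+p(\beta^k-\Gamma).\tag{6}$$
If $s_j>2\Gamma$, then $b_j$ increases without bound, and we let $k_j$ be the first $k$ with $b_j(k)\ge\Gamma$. That condition reads $\beta^{2k}\le s_j^2-(1+\beta)\Gamma s_j$. Hence $s_{j+1}\ge\beta\sqrt{s_j^2-2\Gamma s_j}$.

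Since $s_1=1>\Gamma\sigma_m$, the identity and continuity give $s_j>\Gamma\sigma_{m-j+1}\ge2\Gamma$ for all $j\le m$ once $M$ is large. So the recursion is well defined.

The seller declares each period open or closed, whether or not her unit has been sold. In an open period she sells if she can. Let $k$ be the number of open periods so far. A period with price $r_j$ is open exactly when $k<k_j$, and periods with price zero are closed. Given the prices, her unit is unsold with probability $\beta^k$. Define
$$a(k)=\max\big\{\Gamma r_{j-1},\ r_j\min\{b_j(k),\Gamma\}\big\}\qquad(k_{j-1}\le k\le k_j).$$
The definitions agree at the endpoints, $a\ge0$, and $a(0)=0$.

In a closed period at price $r$ we have $a(k)\ge\Gamma r$, and so
$$\beta a(k)\le a(k)-pr\Gamma.\tag{7}$$
In an open period at price $r$, with $k_{j-1}\le k<k_j$, we claim that
$$\beta a(k+1)\le a(k)+pr(\beta^k-\Gamma).\tag{8}$$
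Here $r\ge r_j$. If $j<m$ then $\beta^k>\Gamma$, and if $j=m$ then $r=r_j$. So it suffices to take $r=r_j$.

The second term in the maximum defining $a(k+1)$ satisfies (8), by (6) and $a(k)\ge r_jb_j(k)$. For the first term, (6) and the monotonicity of $b_j$ give $b_j(k)+\beta^k-\Gamma\ge0$. Therefore
$$\beta\Gamma r_{j-1}\le a(k)-p\,a(k)\le a(k)-p\,r_jb_j(k)\le a(k)+p\,r_j(\beta^k-\Gamma).$$

Multiply (7) or (8) in period $s$ by $\beta^{s-1}$, sum over $s$, and take expectations. This gives $V_\pi(1)\ge\Gamma D_\pi$ for every scenario. Hence $\gamma(\mathcal P,1)\ge1/\sigma_m$.

*Upper bound.* Take a deterministic scenario with $m$ stages of $\tau M$ periods each, with price $\zeta_je^{(j-1)\tau}$ in stage $j$. Let $M\to\infty$ and then $\tau\to\infty$. In the limit, stage $j$ contributes $\zeta_j$ to $D_\pi$. Its buyers arrive at unit rate, and a sale at time $t$ within the stage has discounted value $\zeta_je^{-t}$.

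Suppose that the later stages are worth $W\le\zeta_j$ to the seller. Offers decrease within the stage, so she optimally accepts exactly those of value at least $W$. With $u=W/\zeta_j$, her value is
$$\frac{\zeta_j(1-u^2)}2+uW=\frac{\zeta_j^2+W^2}{2\zeta_j}.$$
The last stage alone thus has $D/V=2=\sigma_1$.

Suppose that the last $i$ stages have value $W$ and $D=\sigma_iW$. Precede them by a stage with $\zeta=W\sigma_{i+1}/\sigma_i>W$. The new ratio $D/V$ is
$$\frac{2\zeta(\zeta+\sigma_iW)}{\zeta^2+W^2}=\frac{2\sigma_{i+1}(\sigma_{i+1}+\sigma_i^2)}{\sigma_{i+1}^2+\sigma_i^2}=\sigma_{i+1}.$$
By induction, there are menus of at most $m$ prices with $\gamma(\mathcal P,1)$ arbitrarily close to $1/\sigma_m$. ∎
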